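# Quantum Computing Turns Square-Root Regret into Polylogarithmic Regret for General Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with quantum access to an MDP from an arbitrary known class $\mathcal M$. For every model class and every policy class, we determine the minimax quantum regret over $K$ episodes, up to an additive constant and a factor $O(\log|\mathcal M|\log^3K)$. When the agent may randomize its policies, the quantum regret matches, up to such factors, the smallest $C$ for which the classical regret is at most $C\sqrt N$ at every horizon $N\le K^2$. For classes of polylogarithmic entropy, quantum regret is therefore polylogarithmic **if and only if** classical regret is $\tilde O(\sqrt N)$. A classical rate $N^\alpha$ with $\alpha>1/2$ becomes $K^{2\alpha-1}$. The main tool is an online quantum estimator whose cumulative *unsquared* Hellinger error is $O(\log|\mathcal M|)$.

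## 1. Introduction

Quantum algorithms estimate means with quadratically fewer queries than classical sampling needs. In *Reinforcement Learning* (RL), this quadratic saving has an exponential effect. Ganguly et al. (2023) and Zhong et al. (2024) gave quantum algorithms for tabular *Markov Decision Processes* (MDPs) with regret polylogarithmic in the number of episodes $K$. Classical agents must pay $\sqrt K$.

These algorithms rely on a short list of parameters that can be estimated as means. Classical $\sqrt K$ bounds hold far more widely, and their proofs pool data across changing policies by martingale arguments. Both papers identify the lack of a quantum counterpart to those arguments as an obstacle. Zhong et al. ask whether logarithmic regret is possible with general function approximation, and whether every classical $\sqrt K$ guarantee can be converted into a logarithmic one. We address the question behind both: *which learning problems admit polylogarithmic quantum regret, and what is the quantum regret of the others?*

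Our contributions are as follows.

1. We characterize the minimax quantum regret of every model class by a single ratio $\Gamma(K)$ (Theorem 1).
2. We prove that, with randomized policies, the quantum regret is essentially the coefficient of the square root in the classical regret (Theorem 2). This answers both questions of Zhong et al. for model-based learning and also gives the converse.
3. We construct a quantum estimator that pools data across adaptively chosen policies. Its cumulative error does not grow with the number of rounds (Lemma 3).
4. We show that deterministic policies suffice for classes of low witness rank (Corollary 3). We also show that the dependence on $\log|\mathcal M|$ in Theorem 1 is optimal (Proposition 4).

These results concern regret, and we make no claim about running time.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithm, Section 5 proves the main theorems, and Section 6 applies them. Section 7 concludes.

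## 2. Background and Related Work

**Classical reinforcement learning:** Square-root regret is known for tabular MDPs (Azar et al., 2017), factored MDPs (Osband and Van Roy, 2014) and model classes of bounded eluder dimension (Ayoub et al., 2020). The information ratio (Russo and Van Roy, 2016) and the decision-estimation coefficient (Foster et al., 2021, 2023) treat general classes, and our ratio is a first-power relative of both. From Foster et al. we take the separation of estimation from decision making and the use of references outside the class. Our lower bounds use stopping arguments related to those of Foster et al. (2023) and Glasgow and Rakhlin (2023). Our estimator uses tempered likelihoods (Zhang, 2006) and a metric median (see Hsu and Sabato, 2016).

**Quantum estimation:** Earlier regret bounds rest on mean estimators such as that of Hamoudi (2021). Closer to our needs, Belovs (2019) showed that distinguishing two distributions at Hellinger distance $D$ takes $\Theta(1/D)$ queries. Kothari (2014) combined halving with quantum search to identify a deterministic oracle from a known class.

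Our sampler is a transducer in the sense of Belovs et al. (2024), run with a geometrically weighted clock. Chen et al. (2026) and An et al. (2026) give other high-precision implementations of transducers. The sampler's quadratic yield resembles superreplication (Chiribella et al., 2015). We analyze it directly.

**Quantum reinforcement learning:** Wan et al. (2023) obtained polylogarithmic regret for multi-armed and linear bandits. Liu et al. (2026a,b) proved lower bounds and sharper upper bounds for these problems. Ganguly et al. (2023) treat tabular MDPs, and Zhong et al. (2024) treat tabular and linear mixture MDPs. Ambainis et al. (2025) allow phases of simulator access that incur no regret, whereas we charge every oracle call. We know of no earlier characterization for general classes. Our bounds are not intended to improve the polynomial factors in these special cases.

## 3. Problem Formulation

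An MDP $M$ has finite state and action spaces, horizon $H$, start state $s_0$, transition kernels $P_{M,h}$ and known rewards $r_h(s,a)\in[0,1/H]$. Returns thus lie in $[0,1]$. The true MDP belongs to a known finite class $\mathcal M$ whose members differ only in their transitions. We put $L=1+\log|\mathcal M|$ and assume $K\ge2$. Section 5.8 covers infinite classes.

Let $\Pi$ be any set of policies, possibly randomized and history dependent. Write $P_M^\pi$ for the law of the trajectory $\tau$ and $V_M(\pi)$ for the expected return. Set
$$V_M^*=\sup_{\pi\in\Pi}V_M(\pi),\qquad g_M(\pi)=V_M^*-V_M(\pi).$$
For laws $P,Q$ on trajectories, let $|P\rangle=\sum_\tau\sqrt{P(\tau)}|\tau\rangle$. The Hellinger distance $D(P,Q)=\||P\rangle-|Q\rangle\|$ satisfies
$$\langle P|Q\rangle=1-D(P,Q)^2/2,\qquad \mathrm{TV}(P,Q)\le D(P,Q).\tag{1}$$
In particular, expected returns under $P$ and $Q$ differ by at most $D(P,Q)$.

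**Quantum access.** For each $\pi\in\Pi$, the environment provides a unitary $U^\pi$ with
$$U^\pi|\bot\rangle=|P_M^\pi\rangle,$$
where the blank state $|\bot\rangle$ is orthogonal to all trajectories. One obtains $U^\pi$ by chaining the $H$ next-state oracles used by Ganguly et al. and Zhong et al. with coherent draws of the actions. Nothing is promised about other inputs, so the agent has no generative model.

In episode $k$, the agent chooses a classical description of a policy $\pi_k\in\Pi$. It then makes one call, possibly controlled, to $U^{\pi_k}$ or its inverse. Between calls it may process and measure a quantum memory. As in Zhong et al., its regret is $\mathbb E\sum_{k\le K}g_M(\pi_k)$.

Let $R_q(K)$ be the minimax regret, with the worst case taken over $M\in\mathcal M$ and its oracles. Let $R_c(N)$ be the minimax regret over $N$ episodes of a classical agent, which observes $\tau_k\sim P_M^{\pi_k}$.

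**Randomization.** For a finitely supported distribution $p$ on $\Pi$, let $\pi_p$ be the policy that draws $\pi\sim p$ and follows it. We call $\Pi$ *convex* if it contains every $\pi_p$. The set of all policies is convex.

The probability $P_M^\pi(\tau)$ is a product of a factor depending only on $\pi$ and a factor depending only on $M$. Mixing averages the first factor. Hence $V_M(\pi_p)=\mathbb E_pV_M(\pi)$ and
$$D(P_M^{\pi_p},P_{M'}^{\pi_p})^2=\mathbb E_{\pi\sim p}D(P_M^\pi,P_{M'}^\pi)^2.\tag{2}$$

**Definition (complexity of a class).** For a prior $\mu$ on $\mathcal M$, the *shortfall* and the *spread* of a policy are
$$\lambda_\mu(\pi)=\min_{M\in\operatorname{supp}\mu}V_M^*-\mathbb E_{M\sim\mu}V_M(\pi),\qquad 
\sigma_\mu(\pi)=\mathbb E_{M,M'\sim\mu}D(P_M^\pi,P_{M'}^\pi),$$
where $M,M'$ are independent. Define
$$\Gamma(K)=\sup_\mu\ \inf_{\pi\in\Pi}\ \frac{\lambda_\mu(\pi)}{\sigma_\mu(\pi)+1/K}.$$

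Thus $\Gamma(K)\in[0,K]$ is the worst-case price, in regret, of a unit of Hellinger distance.

A *reference* is any family $Q=(Q^\pi)_{\pi\in\Pi}$ of laws on trajectories. It need not come from an MDP.

## 4. Algorithmic Framework

The algorithm keeps weights on the models and uses them to predict each policy's trajectory law. When a prediction is nearly correct, it allows many samples from the true law to be drawn cheaply. These samples then expose the remaining error.

**Prediction.** For weights $\mu$ and a policy $\pi$, let
$$\operatorname{rad}(M)=\min\big\{t\ge0:\ \mu\{M':D(P_M^\pi,P_{M'}^\pi)\le t\}>1/2\big\}.$$
Set $Q^\pi=P_{M^\circ}^\pi$, where $M^\circ\in\mathcal M$ minimizes $\operatorname{rad}$. Doing this for each $\pi$ gives a reference, which we call the *median* of $\mu$.

**Sampling.** The procedure $\texttt{Replicate}(\pi,Q,w)$ takes a policy, a known law $Q$ and $w\in(0,1/2]$. Put
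$$m=K^2,\qquad z=\sqrt{\frac{1-w}{1+w}},\qquad \beta=\sqrt{1-z^2},\qquad T=\lceil w^{-1}\log(2K^2)\rceil .$$
It uses $m$ data registers, each initialized to $|Q\rangle$. It also uses a label register with basis $|0\rangle,\dots,|T\rangle,|\bar1\rangle,\dots,|\bar m\rangle$, initialized to the unit vector
$$|\chi\rangle=z^T|0\rangle+\sum_{t=1}^T\beta z^{T-t}|t\rangle.$$
Let $E_j$ project data register $j$ onto $|P_M^\pi\rangle$, and let $F_j=2E_j-I$. For $t=1,\dots,T$, perform two steps.

- On the component with label $\bar j$, apply $F_j$. This takes two oracle calls for all $j$ together: swap the selected register into a scratch register, apply $U^\pi(2|\bot\rangle\langle\bot|-I)(U^\pi)^{-1}$ if the label is barred, and swap back.
- For $j=1,\dots,m$ in order, apply the orthogonal matrix $O=\begin{pmatrix}z&\beta\\ \beta&-z\end{pmatrix}$ to the pair of labels $(t,\bar j)$.

Finally, measure the label. Set $J=j-1$ if the outcome is $\bar j$, and $J=m$ if it is unbarred. Measure and return the first $J$ data registers.

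**Algorithm 1.** Set $G=1+\Gamma(K)$ and $\mathcal E_n=512L$. Let $\rho_0$ be a point mass on any policy. Run the following epochs $j=0,\dots,\lfloor\log_2K\rfloor$, halting once $K$ episodes have been used.

1. Set $n=2^j$ and $\Delta_j=72G\mathcal E_n/n$. Let $\mu_1$ be uniform on $\mathcal M$.
2. For rounds $i=1,\dots,n$:
   - (a) Let $Q_i$ be the median of $\mu_i$. Apply Lemma 4 to $(Q_i,\Delta_j)$ to get a policy $\hat\pi_i$ and an exploration distribution $e_i$.
   - (b) Draw $\pi_i\sim(\rho_j+\delta_{\hat\pi_i}+e_i)/3$. Prepare and measure $|P_M^{\pi_i}\rangle$ once.
   - (c) Draw $\ell'\ge1$ with $\Pr[\ell'=k]=2^{-k}$, and put $\ell=\min\{\ell',\lceil\log_2K\rceil\}$. Run $\texttt{Replicate}(\pi_i,Q_i^{\pi_i},2^{-\ell})$.
   - (d) Set $\mu_{i+1}(M')\propto\mu_i(M')\prod_\tau\sqrt{P_{M'}^{\pi_i}(\tau)}$, where the product is over this round's trajectories. If all weights vanish, keep $\mu_i$.
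3. Let $\rho_{j+1}$ be the empirical distribution of $\hat\pi_1,\dots,\hat\pi_n$.

The *classical variant*, for a horizon $N\le K^2$, omits step (c), uses $\mathcal E_n=6\sqrt{nL}$ and runs the epochs $j\le\lfloor\log_2N\rfloor$. In both variants $\Delta_j\ge4G/K$, and the schedule has at least as many rounds as the horizon has episodes.

## 5. Regret Results for the Proposed Algorithm

### 5.1 Main Results

Throughout, $c$ denotes a universal constant.

**Theorem 1.** For every $\mathcal M$ and $\Pi$,
$$\frac{\Gamma(K)}{40}-\frac12\ \le\ R_q(K)\ \le\ c\,(1+\Gamma(K))\,L\log^3K.$$
Algorithm 1 attains the upper bound.

**Theorem 2.** Let $C(K)=\max_{1\le N\le K^2}R_c(N)/\sqrt N$. For every $\mathcal M$ and every convex $\Pi$,
$$\frac{C(K)}{c\sqrt L}-1\ \le\ R_q(K)\ \le\ c\,(1+C(K))\,L\log^3K.$$
The lower bound also holds without convexity.

When $L$ is polylogarithmic in $K$, Theorem 2 says that $R_q(K)$ is polylogarithmic exactly when $C(K)$ is. One algorithm achieves this for every class, without knowing the classical algorithm that bounds $C(K)$.

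We analyze the sampler (Section 5.2), the model error (Section 5.3) and exploration (Section 5.4). Section 5.5 prepares the lower bounds, and Sections 5.6 and 5.7 prove the theorems.

### 5.2 Output of the Sampler

**Lemma 1.** Let $P=P_M^\pi$ and $\theta=(1-w^2)\langle P|Q\rangle^2$. The procedure $\texttt{Replicate}(\pi,Q,w)$ uses $2T$ episodes of $\pi$. Its output is within total variation $K^{-2}$ of the following ideal output: draw $J\in\{0,\dots,m\}$ with $\Pr[J\ge j]=\theta^j$ for $j\le m$, and then draw $J$ independent trajectories from $P$.

*Proof.* Let $x_0=|Q\rangle^{\otimes m}$, and define
$$x_j=\frac{2z}{1+z^2}E_jx_{j-1},\qquad u_j=\frac{\beta}{1+z^2}E_jx_{j-1}+\frac1\beta(I-E_j)x_{j-1}.$$
Checking separately on the range and the kernel of $E_j$, and using $z^2+\beta^2=1$, gives
$$O\begin{pmatrix}x_{j-1}\\ zF_ju_j\end{pmatrix}=\begin{pmatrix}x_j\\ u_j\end{pmatrix}.\tag{3}$$
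Since $4z^2/(1+z^2)^2=1-w^2$ and $\beta^2/(1+z^2)=w$, we have $\|x_j\|^2=\theta^j$ and
$$\beta^2\|u_j\|^2=w^2\|E_jx_{j-1}\|^2+\|(I-E_j)x_{j-1}\|^2=\theta^{j-1}-\theta^j.\tag{4}$$
Consider the initial vector
$$\Phi=\sum_{t=1}^T\beta z^{T-t}|t\rangle x_0+z^T\Big(|0\rangle x_m+\beta\sum_{j=1}^m|\bar j\rangle u_j\Big).$$
By (4), the bracket has norm one. So $\Phi$ is a unit vector, and its distance from the actual initial state $|\chi\rangle x_0$ is at most $2z^T\le2e^{-wT}\le K^{-2}$. It suffices to analyze the circuit on $\Phi$.

Suppose that before step $t$ each label $\bar j$ carries $\beta z^{T-t+1}u_j$, as it does for $t=1$. Label $t$ still carries $\beta z^{T-t}x_0$. Applying (3) for $j=1,\dots,m$ shows that after the step, label $t$ carries $\beta z^{T-t}x_m$ and label $\bar j$ carries $\beta z^{T-t}u_j$. By induction, the final state is
$$|\chi\rangle x_m+\beta\sum_{j=1}^m|\bar j\rangle u_j.$$
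Equation (4) gives the law of $J$. The first $j-1$ registers of $u_j$ are exactly $|P\rangle^{\otimes(j-1)}$, and $x_m$ is a multiple of $|P\rangle^{\otimes m}$. This gives the law of the samples. ∎

**Interpretation of Lemma 1:** A prediction with Hellinger error at most $w$ yields about $1/w^2$ true samples from $\tilde O(1/w)$ episodes, up to the cap $m$. A worse prediction yields fewer samples, but they still have the correct law.

In Sections 5.3 and 5.4 we analyze the *ideal process*, in which the sampler has its ideal output and the whole schedule is completed. The true model is $M$.

### 5.3 Cumulative Model Error

**Lemma 2.** Let $Q$ be the median of $\mu$. For all $M\in\mathcal M$ and $\pi\in\Pi$,
$$\mu\big\{M':D(P_M^\pi,P_{M'}^\pi)\ge\tfrac12D(P_M^\pi,Q^\pi)\big\}\ge\tfrac12.$$

*Proof.* The balls defining $\operatorname{rad}(M)$ and $\operatorname{rad}(M^\circ)$ both have mass above $1/2$, so they intersect. Therefore $D(P_M^\pi,Q^\pi)\le2\operatorname{rad}(M)$. By minimality of the radius, the models at distance strictly less than $\operatorname{rad}(M)$ from $M$ have mass at most $1/2$. ∎

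**Lemma 3.** Let $\varepsilon_i(\pi)=D(P_M^\pi,Q_i^\pi)$. In either variant, conditionally on the history before an epoch of $n$ rounds,
$$\mathbb E\sum_{i=1}^n\varepsilon_i(\pi_i)\le\mathcal E_n.$$

*Proof.* Put $Z_i=1/\mu_i(M)$, so that $Z_1=|\mathcal M|$ and $Z_i\ge1$. Condition on the past and on $\pi_i=\pi$, and write $\varepsilon=\varepsilon_i(\pi)$. The update gives
$$\frac{Z_{i+1}}{Z_i}=\sum_{M'}\mu_i(M')\prod_\tau\sqrt{\frac{P_{M'}^\pi(\tau)}{P_M^\pi(\tau)}}.$$
Given $J$, the product contains $J+1$ independent samples. The ratio therefore has expectation $\sum_{M'}\mu_i(M')\langle P_M^\pi|P_{M'}^\pi\rangle^{J+1}$.

By Lemma 2 and (1), at least half the weight lies on inner products at most $1-\varepsilon^2/8$. Using $\log x\le x-1$ and $1-e^{-x}\ge\frac12\min\{1,x\}$, we obtain
$$\mathbb E[\log Z_i-\log Z_{i+1}\mid J]\ge\tfrac14\min\{1,(J+1)\varepsilon^2/8\}.\tag{5}$$

In the classical variant $J=0$. Summing (5) gives $\mathbb E\sum_i\varepsilon_i(\pi_i)^2\le32L$, and Cauchy–Schwarz proves the claim.

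In the quantum variant, we show that the expected decrease of $\log Z_i$ is at least $(\varepsilon-1/K)/512$. This is immediate if $\varepsilon<1/K$. If $\varepsilon>1/2$, the right side of (5) is at least $\varepsilon^2/32\ge\varepsilon/64$.

Otherwise, with probability at least $\varepsilon/2$ the algorithm draws $\ell=\lceil\log_2(1/\varepsilon)\rceil$. Then $w\le\varepsilon$, so $\theta\ge1-2\varepsilon^2$. For $j=\lfloor1/(4\varepsilon^2)\rfloor\le m$, Lemma 1 gives $\Pr[J\ge j]\ge1-2j\varepsilon^2\ge1/2$. On that event, the right side of (5) is at least $1/128$. The expected decrease is thus at least $\varepsilon/512$.

Summing over $n\le K$ rounds gives $\mathbb E\sum_i\varepsilon_i(\pi_i)\le512\log|\mathcal M|+1\le512L$. ∎

**Interpretation of Lemma 3:** The potential that controls the sum of squared errors classically controls the sum of the errors themselves in the quantum variant. The samples are classical data, so they remain useful after the policy changes.

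### 5.4 Exploration and the Regret of an Epoch

**Lemma 4.** Let $Q$ be a reference with expected returns $\hat V(\pi)$. Put $\hat v=\sup_\pi\hat V(\pi)$ and $\hat g=\hat v-\hat V$. For every $\Delta\ge4G/K$, there are a policy $\hat\pi$ and a finitely supported distribution $e$ on $\Pi$ such that $\hat g(\hat\pi)\le\Delta$, $\mathbb E_e\hat g\le2\Delta$, and
$$\mathbb E_{\pi\sim e}D(P_M^\pi,Q^\pi)\ge\frac{\Delta}{6G}\qquad\text{for every }M\in\mathcal M\text{ with }V_M^*\ge\hat v+\Delta.$$

*Proof.* Choose any $\hat\pi$ with $\hat g(\hat\pi)\le\Delta$. Let $\mathcal B=\{M:V_M^*\ge\hat v+\Delta\}$ and $\varepsilon_M(\pi)=D(P_M^\pi,Q^\pi)$. If $\mathcal B$ is empty, take $e=\delta_{\hat\pi}$.

For a prior $\mu$ on $\mathcal B$, equation (1) and the triangle inequality give
$$\lambda_\mu\ge\hat g+\Delta-\mathbb E_\mu\varepsilon_M,\qquad\sigma_\mu\le2\mathbb E_\mu\varepsilon_M.$$
Since $G>\Gamma(K)$, some $\pi$ satisfies $\lambda_\mu(\pi)\le G(\sigma_\mu(\pi)+1/K)$. As $G\ge1$, this policy satisfies
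$$\mathbb E_\mu[\hat g(\pi)-3G\varepsilon_M(\pi)]\le G/K-\Delta\le-3\Delta/4.$$
Such a policy exists for every $\mu$. By the separating hyperplane theorem in $\mathbb R^{\mathcal B}$, there is a finitely supported $p$ with $\mathbb E_p[\hat g-3G\varepsilon_M]\le-\Delta/2$ for all $M\in\mathcal B$. In particular,
$$\mathbb E_p\varepsilon_M\ge\frac{\mathbb E_p\hat g+\Delta}{6G}.$$
Take $e=\alpha p+(1-\alpha)\delta_{\hat\pi}$ with $\alpha=\Delta/(\mathbb E_p\hat g+\Delta)$. ∎

**Lemma 5.** In either variant, each epoch satisfies $\mathbb E\sum_{i=1}^ng_M(\pi_i)\le648\,G\mathcal E_n$.

*Proof.* Condition on the history before epoch $j$. Write $\Delta=\Delta_j$ and $y_j=\mathbb E_{\rho_j}g_M$. Let $\hat v_i,\hat g_i$ be the quantities of Lemma 4 for $Q_i$, and set
$$b_i=V_M^*-\hat v_i,\qquad d_i=\mathbb E_{\rho_j}\varepsilon_i+\varepsilon_i(\hat\pi_i)+\mathbb E_{e_i}\varepsilon_i.$$
Lemma 3 gives $\frac1n\sum_i\mathbb Ed_i\le3\mathcal E_n/n=\Delta/(24G)$.

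Comparing $\hat v_i$ with the predicted return of $\rho_j$ shows that $b_i\le y_j+d_i$. If $b_i\ge\Delta$, Lemma 4 gives $6Gd_i/\Delta\ge1$. So in all cases
$$b_i\le\Delta+d_i+\frac{6Gd_i}{\Delta}y_j,\qquad\text{and hence}\qquad\frac1n\sum_i\mathbb Eb_i\le\frac{25}{24}\Delta+\frac{y_j}4.$$
Every policy satisfies $g_M\le b_i+\hat g_i+\varepsilon_i$. Therefore
$$\mathbb Ey_{j+1}=\frac1n\sum_i\mathbb Eg_M(\hat\pi_i)\le3\Delta+\frac{y_j}4,\qquad
\frac1n\sum_i\mathbb E\,\mathbb E_{e_i}g_M\le4\Delta+\frac{y_j}4.$$

Now remove the conditioning. Since $\Delta_0\ge1$ and $\Delta_{j+1}\ge\Delta_j/2$, induction gives $\mathbb Ey_j\le12\Delta_j$. The three components in step (b) then have average expected gaps at most $12\Delta$, $6\Delta$ and $7\Delta$. The total is at most $9n\Delta=648G\mathcal E_n$. ∎

**Interpretation of Lemmas 4 and 5:** Whenever the reference substantially underestimates the optimal value, cheap exploration meets a large prediction error. Lemma 3 limits how often this can happen.

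### 5.5 Comparison with a Reference

An agent can be run against any reference $Q$. A classical agent receives samples from $Q^\pi$. A quantum agent receives the oracles $U_{Q^\pi}$, where for a law $P$ we define the reflection
$$U_P=I-(|\bot\rangle-|P\rangle)(\langle\bot|-\langle P|).$$
It satisfies $U_P|\bot\rangle=|P\rangle$. For unit vectors $u,v$ we have $\|uu^*-vv^*\|\le\|u-v\|$, so $\|U_P-U_{P'}\|\le\sqrt2D(P,P')$. In all lower bounds, the true oracles are also of this form.

**Lemma 6.** Let $\kappa$ be a stopping time for the sequence of chosen policies, bounded by the horizon. Let $t_M$ be the total variation between the laws of $(\pi_1,\dots,\pi_\kappa)$ under $M$ and under $Q$. Put $\varepsilon_M(\pi)=D(P_M^\pi,Q^\pi)$.

- (a) For a quantum agent, $t_M\le\sqrt2\,\mathbb E_Q\sum_{k\le\kappa}\varepsilon_M(\pi_k)$.
- (b) For a deterministic classical agent, $t_M\le7\sqrt{I_M}$, where $I_M=\mathbb E_Q\sum_{k\le\kappa}\varepsilon_M(\pi_k)^2$.

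*Proof.* (a) We use the hybrid argument of Bennett et al. (1997). In hybrid $k$, answer the first $k$ calls using $Q$ and the others using $M$. Hybrids $k-1$ and $k$ agree up to the choice of $\pi_k$, and the record up to that choice has its law under $Q$. Given this record, the two laws of the stopped sequence coincide if $k>\kappa$. Otherwise their total variation is at most the operator distance of the two oracles, which is at most $\sqrt2\varepsilon_M(\pi_k)$. Sum over $k$.

(b) Under $Q$, define
$$\xi_k=\mathbf 1[k\le\kappa]\Big(\sqrt{P_M^{\pi_k}(\tau_k)/Q^{\pi_k}(\tau_k)}-1\Big).$$
On $\{k\le\kappa\}$, its conditional mean is $-\varepsilon_M(\pi_k)^2/2$ and its conditional second moment is at most $\varepsilon_M(\pi_k)^2$. Hence $\mathbb E\sum\xi_k^2\le I_M$ and $\mathbb E|\sum\xi_k|\le\sqrt{I_M}+I_M/2$.

The likelihood ratio of the stopped transcript is $\Lambda=\prod(1+\xi_k)^2$, and
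$$(1-\Lambda)_+\le2\Big|\sum\xi_k\Big|+4\sum\xi_k^2.$$
This is trivial if $\sum\xi_k^2>1/4$. Otherwise it follows from $1-\Lambda\le-\log\Lambda$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Thus $t_M\le\mathbb E_Q(1-\Lambda)_+\le2\sqrt{I_M}+5I_M$. Together with $t_M\le1$, this proves (b). ∎

For each $0<\gamma<\Gamma(K)$, there is a prior $\mu$ with
$$\lambda_\mu(\pi)\ge\gamma\,(\sigma_\mu(\pi)+1/K)\qquad\text{for all }\pi\in\Pi.\tag{6}$$
For such a prior we drop the subscript $\mu$ and write $\bar V=\mathbb E_\mu V_M$. By (1),
$$\mathbb E_\mu|V_M(\pi)-\bar V(\pi)|\le\sigma(\pi).\tag{7}$$

**Lemma 7.** Assume (6) and let $B\ge1$. Let $\kappa$ be the first episode at which $\sum_{k\le\kappa}\lambda(\pi_k)\ge B$, and suppose it always occurs within the horizon. Then
$$\sum_{k\le\kappa}\lambda(\pi_k)\le2B,\qquad\sum_{k\le\kappa}\sigma(\pi_k)\le2B/\gamma.$$
If some reference satisfies $\mathbb E_\mu t_M+4/\gamma\le1/2$, the agent's regret averaged over $\mu$ is at least $B/4$.

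*Proof.* The two sums are bounded using $\lambda\le1\le B$ and (6). Let $A_M$ be the event
$$\sum_{k\le\kappa}|V_M(\pi_k)-\bar V(\pi_k)|\le B/2.$$
Under the reference, the policies are independent of $M\sim\mu$. By (7) and Markov's inequality, $\mathbb E_\mu\Pr_Q[A_M^c]\le4/\gamma$. Hence $\mathbb E_\mu\Pr_M[A_M]\ge1/2$. Gaps are nonnegative and $g_M\ge\lambda-|V_M-\bar V|$, so on $A_M$ the sum of the gaps is at least $B/2$. ∎

### 5.6 Proof of Theorem 1

*Upper bound.* The number of episodes in a round depends only on $\ell$, which is independent of the past and of $\pi_i$. Since $\Pr[\ell=k]\le2^{1-k}$, the expected number is $O(\log^2K)$. Every episode of the round is charged $g_M(\pi_i)$. There are $O(\log K)$ epochs, so Lemma 5 bounds the regret of the ideal process by $O(GL\log^3K)$. Halting after $K$ episodes can only reduce it.

There are fewer than $2K$ rounds. By Lemma 1, the actual and ideal processes are within total variation $2/K$. Their expected regrets over $K$ episodes therefore differ by at most $2$.

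*Lower bound.* We may assume $\Gamma(K)>20$. Take $20\le\gamma<\Gamma(K)$ and a prior satisfying (6). For each $\pi$, averaging over $M'$ shows that some choice $Q^\pi=P_{M'}^\pi$ has $\mathbb E_\mu D(P_M^\pi,Q^\pi)\le\sigma(\pi)$.

Apply Lemma 7 with this reference and $B=\gamma/10$. We have $\kappa\le K$ because $\lambda\ge\gamma/K$. By Lemma 6(a),
$$\mathbb E_\mu t_M\le\sqrt2\cdot2B/\gamma<0.3,\qquad 4/\gamma\le0.2.$$
Thus $R_q(K)\ge\gamma/40$. Let $\gamma\uparrow\Gamma(K)$. ∎

### 5.7 Proof of Theorem 2

*Lower bound.* For $N\le K^2$, Lemma 5 for the classical variant gives
$$R_c(N)\le\sum_{j:\,2^j\le N}648G\cdot6\sqrt{2^jL}=O(G\sqrt{NL}).$$
So $C(K)=O(G\sqrt L)$, and Theorem 1 gives $G=O(1+R_q(K))$.

*Upper bound.* By Theorem 1, it suffices to prove, for convex $\Pi$, that
$$\Gamma(K)\le\max\{2000,\ 6000\,C(K)\}.\tag{8}$$
Take $2000\le\gamma<\Gamma(K)$ and a prior satisfying (6). Let $\lambda_0=\inf_\pi\lambda(\pi)\in[\gamma/K,1]$, and choose $\pi_0$ with $\lambda(\pi_0)\le2\lambda_0$. Set
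$$N=\Big\lfloor\Big(\frac{\gamma}{1000\lambda_0}\Big)^2\Big\rfloor,\qquad B=N\lambda_0.$$
The quantity inside the floor is at least $4$, so $N$ is at least half of it. It follows that $1\le N\le K^2$ and $B\ge1$.

Fix a classical agent with horizon $N$. We bound its regret averaged over $\mu$, so we may take it to be deterministic. Run it against the median $Q$ of $\mu$, and define $\kappa\le N$ as in Lemma 7. Replace the policies after episode $\kappa$ by $\pi_0$. Let $p$ be the law of the policy at a uniformly random one of the $N$ positions.

By Lemma 7, $\lambda(\pi_p)\le2B/N+2\lambda_0=4\lambda_0$. Convexity lets us apply (6) to $\pi_p$, which gives
$$\sigma(\pi_p)\le\frac{4\lambda_0}\gamma\le\frac{0.004}{\sqrt N}.\tag{9}$$

We now convert this small spread into closeness to the median. Fix $M$, and let $\sigma_M=\mathbb E_{M'\sim\mu}D(P_M^{\pi_p},P_{M'}^{\pi_p})$. By Markov's inequality, the set
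$$\mathcal S_M=\{M':D(P_M^{\pi_p},P_{M'}^{\pi_p})\le4\sigma_M\}$$
has mass at least $3/4$. By Lemma 2, for each $\pi$ it contains mass at least $1/4$ of models with $D(P_M^\pi,P_{M'}^\pi)\ge\varepsilon_M(\pi)/2$. Using (2), we get
$$\frac1{16}\mathbb E_p\varepsilon_M^2\le\mathbb E_{M'}\Big[\mathbf 1[M'\in\mathcal S_M]\;\mathbb E_pD(P_M^\pi,P_{M'}^\pi)^2\Big]\le16\sigma_M^2.$$
Hence $I_M\le N\mathbb E_p\varepsilon_M^2\le256N\sigma_M^2$. Since $\mathbb E_\mu\sigma_M=\sigma(\pi_p)$, Lemma 6(b) and (9) give
$$\mathbb E_\mu t_M\le112\sqrt N\,\sigma(\pi_p)\le0.448.$$
Also $4/\gamma\le0.002$, so Lemma 7 gives $R_c(N)\ge N\lambda_0/4$. Therefore
$$C(K)\ge\frac{\sqrt N\lambda_0}4\ge\frac{\gamma}{4000\sqrt2}\ge\frac\gamma{6000}.$$
Letting $\gamma\uparrow\Gamma(K)$ proves (8). ∎

### 5.8 Infinite Model Classes

Both theorems hold for infinite $\mathcal M$ under the following conventions. Define $\Gamma$ using finitely supported priors. Take $L=1+\log|\mathcal M'|$, where $\mathcal M'\subseteq\mathcal M$ is a $K^{-4}$-cover in the distance $\sup_\pi D(P_M^\pi,P_{M'}^\pi)$.

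To see this, run an agent designed for $\mathcal M'$ on $M\in\mathcal M$, and let $M'$ be the nearest member of the cover. Composing an oracle for $M$ with a plane rotation gives an oracle for $M'$ within operator distance $K^{-4}$. Over $N\le K^2$ episodes, quantum or classical, the two interactions are within total variation $NK^{-4}$. Gaps differ by at most $2K^{-4}$. The minimax regrets of $\mathcal M$ and $\mathcal M'$ therefore differ by at most $3$.

Passing to $\mathcal M'$ cannot increase $\Gamma$, and the lower bound of Theorem 1 uses only the support of a single prior. This proves the extension.

## 6. Evaluations on Concrete Model Classes

Our evaluations are analytical. With randomized policies, Theorem 2 imports any classical bound. It gives polylogarithmic quantum regret for factored MDPs, and for classes whose eluder dimension and covering entropy are polylogarithmic, using the classical results cited in Section 2. When $L$ is polylogarithmic, a classical minimax rate $\tilde\Theta(N^{2/3})$ gives the quantum rate $\tilde\Theta(K^{1/3})$.

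**Deterministic policies and low witness rank.** Let $\pi_M$ be a deterministic optimal Markov policy of $M$, with value functions $V_{M,h}^*$. We use an on-policy form of the witness rank of Sun et al. (2019).

Say that $\mathcal M$ has *rank at most $d$* if the following holds for every $M_0\in\mathcal M$. There are $[0,1]$-valued functions $f_h^{M,M'}$ on states, with $f_h^{M,M}=V_{M,h}^*$, such that the matrix
$$W(M',M)=\mathbb E_{M_0}^{\pi_{M'}}\sum_{h=0}^{H-1}\big\langle P_{M,h}(\cdot|s_h,a_h)-P_{M_0,h}(\cdot|s_h,a_h),\ f_{h+1}^{M,M'}\big\rangle$$
has rank at most $d$. Linear MDPs with common $d_0$-dimensional features have rank at most $Hd_0$, by taking $f^{M,M'}=V_M^*$. So do linear mixture MDPs, by taking $f^{M,M'}=V_{M'}^*$.

**Corollary 3.** If $\mathcal M$ has rank at most $d\ge1$ and $\Pi$ contains every $\pi_M$, then $\Gamma(K)\le8Hd$. Hence $R_q(K)=O(HdL\log^3K)$, even when $\Pi$ contains only deterministic policies.

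*Proof.* Telescoping the Bellman equations gives $W(M,M)=V_M^*-V_{M_0}(\pi_M)$. Also, $W(M',M)$ is the mean under $P_{M_0}^{\pi_{M'}}$ of
$$\sum_h\Big(\langle P_{M,h}(\cdot|s_h,a_h),f_{h+1}^{M,M'}\rangle-f_{h+1}^{M,M'}(s_{h+1})\Big)\in[-H,H].$$
This sum has mean zero under $P_M^{\pi_{M'}}$. So $|W(M',M)|\le2H\,D(P_M^{\pi_{M'}},P_{M_0}^{\pi_{M'}})$.

Take a prior satisfying (6), and draw $M_0,\dots,M_{2d}$ independently from it. For $1\le i,j\le2d$, put $\pi_i=\pi_{M_i}$, $W_{ij}=W(M_i,M_j)$ and
$$X_i=|V_{M_0}(\pi_i)-\bar V(\pi_i)|+\sum_{j\ne i}|W_{ij}|.$$
If $X_i<\lambda(\pi_i)$, then $W_{ii}>\sum_{j\ne i}|W_{ij}|$, so row $i$ is strictly diagonally dominant. By (6) and (7),
$$\mathbb E[X_i\mid M_i]\le4Hd\,\sigma(\pi_i)\le4Hd\,\lambda(\pi_i)/\gamma.$$
Each row is therefore dominant with probability at least $1-4Hd/\gamma$. The dominant rows index a nonsingular principal submatrix, so there are at most $d$ of them. Thus $2d(1-4Hd/\gamma)\le d$, that is, $\gamma\le8Hd$. ∎

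**Sharpness of the theorems.**

**Proposition 4.** For all sufficiently large $n$ and all $K\ge n$, there are problems with $H=2$ of each of the following kinds.

- (a) $\Pi$ is the set of deterministic policies, $L=O(\log K)$ and $C(K)\le1$, but $R_q(K)=\Omega(\sqrt K)$.
- (b) $\Pi$ is the set of all policies, $L=\Theta(n)$, $\Gamma(K)\le2$ and $C(K)=O(\sqrt n)$, but $R_q(K)=\Omega(n)$.
- (c) $\Pi$ is the set of all policies, $L=\Theta(n)$ and $C(K)=\Omega(\sqrt n)$, but $R_q(K)\le1$.

*Proof.* In each example, the state reached after the first action determines the return, and the final state is fixed.

(a) There are $K$ actions and $K$ models. In model $j$, action $j$ leads to a state paying $K^{-1/2}$, and all other actions lead to a state paying $0$. Trying the actions in turn has regret at most $K^{-1/2}\min\{N,K\}\le\sqrt N$. Under the uniform prior, every deterministic policy has $\lambda\ge1/(2\sqrt K)$ and $\sigma\le2\sqrt2/K$. So $\Gamma(K)\ge\sqrt K/8$, and Theorem 1 applies.

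(b) By the Gilbert–Varshamov bound, there is a code $X\subseteq\{0,1\}^n$ of size $2^{\Omega(n)}$ and distance at least $n/4$. Index models and actions by $X$. In model $x$, action $y$ leads to the state $(i,x_i,\mathbf 1[y=x])$, where $i$ is uniform. The return is half the last bit.

Distinct models are at Hellinger distance at least $1/4$ under every policy, so $\sigma_\mu\ge(1-\max_x\mu(x))/4$. Playing the most likely codeword has shortfall $(1-\max_x\mu(x))/2$. Hence $\Gamma(K)\le2$, and Section 5.7 gives $C(K)=O(\sqrt n)$.

For the lower bound we use the counting argument of Farhi et al. (1999). Let $Q_x$ be model $x$ with the last bit always zero. The entries of $U_{Q_x^\pi}$ are polynomials of degree at most two in $x$. With measurements deferred, the agent's states after any fixed number $k\le t$ of calls span a space of dimension at most $r=\sum_{j\le2t}\binom nj$. A measurement therefore identifies a uniform $x\in X$ with probability at most $r/|X|$. This is $2^{-\Omega(n)}$ when $t=\lfloor c_0n\rfloor$ and $c_0>0$ is small enough.

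Let $\pi(x)$ be the probability that $\pi$ first plays $x$. We have shown that $\mathbb E_x\mathbb E_{Q_x}\pi_k(x)\le2^{-\Omega(n)}$ for $k\le t$. Since $D(P_x^\pi,Q_x^\pi)^2=2\pi(x)$, Lemma 6(a) and Jensen's inequality give a bound of the same form in the true model. The first $t$ episodes thus cost $(1/2-o(1))t$.

(c) Index models and actions by $\mathbb F_2^n$. In model $x$, action $y$ leads to $(u,u\cdot x,\mathbf 1[y=x])$ with $u$ uniform, and the return is half the last bit. During its first $N=\lfloor n/4\rfloor$ episodes, a classical agent sees at most $n/2$ bits that depend on $x$. It therefore plays a uniform $x$ with probability at most $2^{-n/2}$ in each of them, and $R_c(N)=\Omega(n)$.

A quantum agent plays fixed actions and applies Hadamard gates to the registers holding $(u,u\cdot x)$, as in Bernstein and Vazirani (1997). It observes $(x,1)$ with probability $1/2$ and $(0,0)$ otherwise. It thus learns $x$ after two episodes in expectation, each costing at most $1/2$. ∎

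**Interpretation of Results:** Part (a) shows that the upper bound of Theorem 2 needs convexity. Part (b) shows that the factor $L$ in Theorem 1 is optimal, and that a general conversion of classical bounds must lose at least $\sqrt L$, up to logarithms. Part (c) shows that the factor $\sqrt L$ in the lower bound of Theorem 2 is optimal.

## 7. Conclusion and Future Work

The exponential improvement reported by Ganguly et al. for tabular MDPs is one case of a general law. Up to model entropy and logarithms, quantum regret is the price of a unit of Hellinger distance. With randomized policies, this price is the coefficient of the square root in the classical regret.

Our results assume oracles that prepare trajectory states without additional entangled workspace. They also follow the existing convention of charging a coherently executed policy its expected gap. It would be useful to have an analogous theory for weaker oracles and for other ways of charging. Within the present model, it remains to decide whether the upper bound of Theorem 2 holds with $\sqrt L$ in place of $L$, to reduce the logarithmic factors, and to find computationally efficient implementations.
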